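# The Neighborhood Perturbation Theorem Follows from One Inclusion of Balls

Claude

*Autonomous unpublished manuscript*

***Abstract*—Amsaleg et al. stated that a target of expected neighbor rank $k$ can asymptotically be given an expected rank below 1, by moving the test point toward it through any proportion of their distance exceeding $1-k^{-1/\ell}$, where $\ell$ is the local intrinsic dimensionality (LID). We give a proof of this bound that consists of one inclusion of balls and one limit. The theorem cannot be proved exactly as printed: we show by an explicit example that it is false under its stated continuity assumption. Our proof assumes instead a uniformity condition that the original argument uses tacitly. We also show that, under the original assumptions, this condition is necessary for the conclusion. The short proof thus covers every distribution and test point for which the printed theorem is true, with the same bound and for all targets.**

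## I. Introduction

Small perturbations of an input can change the decision of a learning system [2]. For nearest-neighbor classification, Amsaleg et al. [1] related this effect to the local intrinsic dimensionality $\ell$ at the test point $\mathbf x$. Their main result (Theorem 3 of [1]) concerns a target $\mathbf z$ of expected rank $k$ in a sample of size $n$. It asserts that if $\mathbf x$ is moved toward $\mathbf z$ by a proportion $\delta>1-k^{-1/\ell}$ of their distance, then for large $n$ the target has expected rank less than 1 relative to the new point $\mathbf y$.

The difficulty is that the two ranks are measured from different centers. The argument of [1] introduces a quantile of the distances from $\mathbf y$, reduces the claim to a bound on this quantile, solves for it using the LID representation theorem, and evaluates three limits. Two of these limits are not justified. In one, a result valid for a fixed center is applied to a center that moves with $n$. In the other, which compares $\mathbf y$ with $\mathbf x$, a joint limit is replaced by an iterated one.

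These gaps cannot both be closed, because the printed statement is false. In this paper we make the first step an explicit hypothesis, which we call *stability*. The second step, the quantile and the representation theorem can then all be discarded. What replaces them is the observation that a large ball around $\mathbf y$ lies inside a slightly larger ball around $\mathbf x$.

Section II reviews earlier work and the LID model. Section III contains the complete proof. Section IV, on which the proof does not depend, justifies the change of hypothesis by giving the counterexample and showing that stability is necessary. Section V concludes.

## II. Background

### A. Adversarial perturbation

The analysis of [1] was later extended to retrieval and to general pairs of ranks [3]. Our remarks on correctness refer only to [1].

The closest alternative proof known to us is that of Furon [4], who moves a data point toward a fixed query. Using order statistics and Laplace's method, he derives the limiting distribution of the perturbation required in a random sample. All distances in that derivation are measured from one center. Perturbation of the query is discussed only informally, by appeal to the continuity of the LID, and so the change of center is not established there.

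The device we use for the change of center is known in geometric measure theory. Kenig and Toro [5] studied *asymptotically optimally doubling* measures, for which the mass ratios of small concentric balls converge uniformly to a power. Stability is a localized form of their condition. The comparison of two centers through much larger balls appears in Nimer's extension of their argument [6, proof of Theorem 3.3], and the same idea underlies Nelson's proof of Liouville's theorem [7]. We borrow this idea, but use no result from these papers.

### B. Intrinsic dimensionality

Let $\mu$ be a Borel probability measure on $\mathbb R^d$, let $B(\mathbf y,r)$ denote the closed Euclidean ball, and let $F_{\mathbf y}(r)\triangleq\mu(B(\mathbf y,r))$. For sample size $n$, the *expected rank* of $\mathbf z$ relative to $\mathbf y$ is $n F_{\mathbf y}(\|\mathbf z-\mathbf y\|)$.

**Definition 1** ([8]): If $F$ is positive and continuously differentiable on an interval $(0,r_0)$, its *local intrinsic dimensionality* is given by
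$$\mathrm{ID}_F(r)\triangleq\frac{rF'(r)}{F(r)},\qquad \mathrm{ID}^*_F\triangleq\lim_{r\to0^+}\mathrm{ID}_F(r),$$
whenever the limit exists.

Since $\mathrm{ID}_F$ is the derivative of $\ln F$ with respect to $\ln r$, for fixed $s,t>0$ and small $v$ we have
$$\ln\frac{F(sv)}{F(tv)}=\int_t^s \mathrm{ID}_F(uv)\,\frac{\mathrm du}{u}.\tag{1}$$
In particular, if $\mathrm{ID}^*_F=\ell$, then $F(sv)/F(tv)\to(s/t)^\ell$ as $v\to0^+$. This is the familiar link between LID and regular variation [9].

In [1], the LID is called *continuous* at $\mathbf x$ when:

1) for every $\mathbf z$ in some ball around $\mathbf x$, the function $F_{\mathbf z}$ is positive and continuously differentiable on an open interval with left endpoint 0;
2) $F_{\mathbf z}\to F_{\mathbf x}$ in distribution as $\mathbf z\to\mathbf x$;
3) $\mathrm{ID}^*_{F_{\mathbf z}}$ exists throughout that ball;
4) $\mathrm{ID}^*_{F_{\mathbf z}}\to\mathrm{ID}^*_{F_{\mathbf x}}$ as $\mathbf z\to\mathbf x$.

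As the bound of [1] presupposes, we take $\mathrm{ID}^*_{F_{\mathbf x}}$ to be positive and finite.

## III. Neighborhood perturbation theorem

### A. Stability and distribution

In the definition of continuity, the radius tends to zero first, and the center tends to $\mathbf x$ afterward. Under perturbation, the two move together. The following definition allows for this.

**Definition 2:** The LID is *stable* at $\mathbf x$, with value $\ell\in(0,\infty)$, if for all fixed $s,t>0$ the ratio below is defined for small $v$, and
$$\frac{F_{\mathbf y}(sv)}{F_{\mathbf y}(tv)}\to\Big(\frac st\Big)^{\ell}\quad\text{as } v\to0^+,\ \text{uniformly over }\mathbf y\in B(\mathbf x,v).$$

By (1), $\ell=\mathrm{ID}^*_{F_{\mathbf x}}$ whenever the latter exists. Each ratio involves only one center, so the comparison of $F_{\mathbf y}$ with $F_{\mathbf x}$ remains to be proved. In the notation of [1], stability expresses the claim that the correction factor $G$ tends to 1 at moving centers.

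The next lemma is not needed for the theorem, but shows that stability is easy to verify.

**Lemma 1:** The LID is stable at $\mathbf x$ in each of the following cases.

1) For $\mathbf y$ near $\mathbf x$, the functions $F_{\mathbf y}$ are positive and continuously differentiable on a common interval $(0,r_0)$, and $\mathrm{ID}_{F_{\mathbf y}}(r)\to\ell\in(0,\infty)$ as $(\mathbf y,r)\to(\mathbf x,0^+)$.
2) The measure $\mu$ has a density $f$ with $f(\mathbf x)>0$ and $\int_{B(\mathbf x,r)}|f-f(\mathbf x)|=o(r^d)$ as $r\to0^+$. Here $\ell=d$.

*Proof:* In the first case, the integral in (1) for $F=F_{\mathbf y}$ tends uniformly to $\ell\ln(s/t)$. In the second, $B(\mathbf y,sv)\subseteq B(\mathbf x,(s+1)v)$ gives $F_{\mathbf y}(sv)=f(\mathbf x)\,\omega\,(sv)^d+o(v^d)$ uniformly, where $\omega$ is the volume of the unit ball. □

The second case applies wherever the density is positive and continuous, and thus at every point for the Gaussian data of [1]. By the Lebesgue differentiation theorem [10, Theorem 3.20], it also applies at $\mu$-almost every point of any distribution that has a density.

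### B. Asymptotic effects of perturbation

**Theorem 2:** Let the LID be stable at $\mathbf x$ with value $\ell$, and let $k>1$ and $0<\delta\le1$. For real $n>k$, suppose that $v_n>0$ satisfies $F_{\mathbf x}(v_n)=k/n$. Take any $\mathbf z_n$ at distance $v_n$ from $\mathbf x$, and set $\mathbf y_n=\mathbf x+\delta(\mathbf z_n-\mathbf x)$. Then each $\varepsilon>0$ admits an $n_0>k$, independent of $\delta$ and of the targets, such that for $n\ge n_0$,
$$\delta>1-k^{-1/\ell}+\varepsilon\implies F_{\mathbf y_n}(\|\mathbf z_n-\mathbf y_n\|)<1/n.\tag{2}$$

*Proof:* Put $t=k^{-1/\ell}-\varepsilon$ and $L=1/\varepsilon$, and omit the subscripts $n$. The premise of (2) gives $0\le1-\delta<t<1$, so that $\|\mathbf z-\mathbf y\|<tv$. Also, $v\to0$ as $n\to\infty$, since $v<r$ as soon as $k/n<F_{\mathbf x}(r)$, and $F_{\mathbf x}(r)>0$ for every $r>0$.

Since $\|\mathbf y-\mathbf x\|\le v$, we have $B(\mathbf y,Lv)\subseteq B(\mathbf x,(L+1)v)$, and hence $F_{\mathbf y}(Lv)\le F_{\mathbf x}((L+1)v)$. Therefore
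$$\frac{F_{\mathbf y}(\|\mathbf z-\mathbf y\|)}{F_{\mathbf x}(v)}\;\le\;\frac{F_{\mathbf y}(tv)}{F_{\mathbf y}(Lv)}\cdot\frac{F_{\mathbf x}((L+1)v)}{F_{\mathbf x}(v)}.\tag{3}$$
By stability, the right side tends, uniformly in $\mathbf y$, to
$$(t/L)^\ell(L+1)^\ell=(t+t\varepsilon)^\ell<(t+\varepsilon)^\ell=1/k.$$
For all large $n$, we thus have $F_{\mathbf y}(\|\mathbf z-\mathbf y\|)<F_{\mathbf x}(v)/k=1/n$. □

The same argument identifies the limiting rank. Fix $\delta<1$, and take $t=1-\delta$ and any $L>1$. Inequality (3) still holds, and the inclusion $B(\mathbf x,(L-1)v)\subseteq B(\mathbf y,Lv)$ gives the reverse inequality with $L-1$ in place of $L+1$. Letting $n\to\infty$ and then $L\to\infty$ yields
$$nF_{\mathbf y_n}(\|\mathbf z_n-\mathbf y_n\|)\to k(1-\delta)^\ell.$$
The threshold $1-k^{-1/\ell}$ therefore cannot be lowered.

## IV. Validation of the hypothesis

Theorem 3 of [1] asserts (2) for all large $n$, assuming continuity in place of stability, with $\ell=\mathrm{ID}^*_{F_{\mathbf x}}$. There, $n_0$ is allowed to depend on $\delta$ and on the targets. In this section we show that this assertion is false in general, and that it is true precisely when the LID is also stable.

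### A. A synthetic counterexample

**Proposition 3:** Let $d\ge2$ and $1<k<2^d$, so that $\delta=1/2$ exceeds $1-k^{-1/d}$. There is a distribution on $\mathbb R^d$ whose LID is continuous at $\mathbf x=\mathbf 0$ with value $d$, and a choice of targets, for which $\delta=1/2$ gives $F_{\mathbf y_n}(\|\mathbf z_n-\mathbf y_n\|)>1/n$ for every $n>k$.

*Proof:* Let $g$ be a positive continuous probability density on the unit sphere, with respect to surface measure $\sigma$. Let $\mu$ have density $f(\mathbf w)=d\cdot g(\mathbf w/\|\mathbf w\|)$ for $0<\|\mathbf w\|\le1$, and zero elsewhere. Then $F_{\mathbf 0}(r)=r^d$ for $r\le1$.

We first check continuity. For $\|\mathbf z\|\le1/2$ and $0<r<1/2$,
$$F_{\mathbf z}(r)=\int_0^r u^{d-1}h_{\mathbf z}(u)\,\mathrm du,\qquad h_{\mathbf z}(u)\triangleq\int f(\mathbf z+u\theta)\,\mathrm d\sigma(\theta).$$
Within the open unit ball, $f$ is bounded, and it is positive and continuous except at the origin. A single direction has $\sigma$-measure zero, so $h_{\mathbf z}$ is positive and, by bounded convergence, continuous on $(0,1/2)$. It also has a positive finite limit at 0: for $\mathbf z\ne\mathbf 0$ this follows from the continuity of $f$ at $\mathbf z$, while $h_{\mathbf 0}$ is constant.

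Hence $F_{\mathbf z}$ is positive and continuously differentiable on $(0,1/2)$, with $\mathrm{ID}^*_{F_{\mathbf z}}=d$. This gives Conditions 1, 3 and 4. Condition 2 holds for every measure, since the distances from any point to $\mathbf z$ and to $\mathbf x$ differ by at most $\|\mathbf z-\mathbf x\|$.

Now fix a unit vector $\mathbf e$, and take $\mathbf z_n=v_n\mathbf e$, where $v_n^d=k/n$. For $r>0$, the point $r\theta$ lies in $B(v_n\mathbf e/2,\,v_n/2)$ exactly when $r\le v_n\langle\theta,\mathbf e\rangle$. Integration in polar coordinates gives
$$nF_{\mathbf y_n}(\|\mathbf z_n-\mathbf y_n\|)=k\int\max\{\langle\theta,\mathbf e\rangle,0\}^d\,g(\theta)\,\mathrm d\sigma(\theta).$$
The right side does not depend on $n$, and it approaches $k>1$ as $g$ concentrates near $\mathbf e$. □

For a concrete instance, take $d=2$, $k=3$ and $g=(2+\cos\varphi)/(4\pi)$, where $\varphi$ is the angle from $\mathbf e$. The threshold of [1] is $1-3^{-1/2}<0.43$. Yet after a perturbation with $\delta=1/2$, the expected rank for every $n$ is
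$$\frac{3}{4\pi}\int_{-\pi/2}^{\pi/2}(2+\cos\varphi)\cos^2\varphi\,\mathrm d\varphi=\frac34+\frac1\pi>1.$$

### B. Necessity of stability

We use one standard fact: for a finite Borel measure $\mu$ on $\mathbb R^d$, the ratio $\mu(B(\mathbf z,r))/r^d$ has a finite limit as $r\to0^+$ at Lebesgue-almost every $\mathbf z$ [10, Theorem 3.22].

**Theorem 4:** Let the LID be continuous at $\mathbf x$, with $\ell=\mathrm{ID}^*_{F_{\mathbf x}}$. The following are equivalent.

1) For every choice of $k$, $\delta$, $\varepsilon$ and targets $\mathbf z_n$, implication (2) holds for all sufficiently large $n$.
2) The LID is stable at $\mathbf x$.

*Proof:* Theorem 2 shows that the second statement implies the first. Assume the first, place $\mathbf x$ at the origin, and define $\mu_v(A)\triangleq\mu(vA)/F_{\mathbf 0}(v)$. All limits in $v$ are taken as $v\to0^+$. By (1),
$$\mu_v(B(\mathbf 0,s))\to s^\ell\quad\text{for every } s>0.\tag{4}$$
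We will extend (4) to balls with arbitrary centers.

*Upper bound.* Given $\mathbf a\neq\mathbf 0$ and $s>0$, put $R=\|\mathbf a\|+s$ and $\delta=1-s/R$. For any $k$ with $1<k<(R/s)^\ell$, the premise of (2) holds for some $\varepsilon>0$.

Since $\ell>0$, the function $F_{\mathbf 0}$ is continuous and strictly increasing near 0, and by (4) it tends to 0 there. The relation $n=k/F_{\mathbf 0}(Rv)$ thus pairs small values of $v$ with large real values of $n$. Choosing $v_n=Rv$ and $\mathbf z_n=v_n\mathbf a/\|\mathbf a\|$ gives $\mathbf y_n=v\mathbf a$ and $\|\mathbf z_n-\mathbf y_n\|=sv$.

By (2), $\mu_v(B(\mathbf a,s))<\mu_v(B(\mathbf 0,R))/k$ for small $v$. Applying (4) and letting $k$ increase to $(R/s)^\ell$, we obtain
$$\limsup\mu_v(B(\mathbf a,s))\le s^\ell.\tag{5}$$

*The inequality $\ell\ge d$.* Suppose that $\ell<d$. By Condition 4, $\mathrm{ID}^*_{F_{\mathbf z}}<d$ for all $\mathbf z$ near the origin. For each such $\mathbf z$, the derivative of $\ln(F_{\mathbf z}(r)/r^d)$ with respect to $\ln r$ has a negative limit as $r\to0^+$. Thus $F_{\mathbf z}(r)/r^d\to\infty$ at every point of an open set, contradicting the fact stated above.

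*Lower bound.* Let $K$ be compact, and let $K_\eta$ be the set of points within distance $\eta>0$ of $K$. Each point of $K$ lies in $B(\mathbf a,\eta)$ for a set of centers $\mathbf a\in K_\eta$ of volume $\omega\eta^d$. By Fubini's theorem,
$$\omega\eta^d\mu_v(K)\le\int_{K_\eta}\mu_v(B(\mathbf a,\eta))\,\mathrm d\mathbf a.$$
These balls all lie in one ball around the origin, so by (4) the integrand is uniformly bounded for small $v$. The reverse Fatou lemma and (5) then give
$$\limsup\mu_v(K)\le\eta^{\ell-d}\,\mathrm{vol}(K_\eta)/\omega.$$
As $\eta\to0$, we have $\mathrm{vol}(K_\eta)\to\mathrm{vol}(K)$. For $K=B(\mathbf 0,1)$ the left side equals 1, which excludes $\ell>d$. Hence $\ell=d$, and $\limsup\mu_v(K)\le\mathrm{vol}(K)/\omega$ for every compact $K$.

Apply this to the closure of $B(\mathbf 0,R)\setminus B(\mathbf a,s)$, for any $R>\|\mathbf a\|+s$. Together with (4), it gives
$$\liminf\mu_v(B(\mathbf a,s))\ge R^d-(R^d-s^d)=s^d.$$
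In view of (5), $\mu_v(B(\mathbf a,s))\to s^d$ for all $\mathbf a$ and $s$.

*Uniformity.* Let $v_j\to0^+$ and $\mathbf a_j\to\mathbf a$. For $0<\eta<s$ and large $j$,
$$B(\mathbf a,s-\eta)\subseteq B(\mathbf a_j,s)\subseteq B(\mathbf a,s+\eta),$$
and so $\mu_{v_j}(B(\mathbf a_j,s))\to s^d$. By compactness, the convergence is uniform over centers in the unit ball. Consequently,
$$\frac{F_{\mathbf y}(sv)}{F_{\mathbf y}(tv)}=\frac{\mu_v(B(\mathbf y/v,s))}{\mu_v(B(\mathbf y/v,t))}\to\Big(\frac st\Big)^{\ell}$$
uniformly over $\|\mathbf y\|\le v$, which is stability. □

## V. Conclusion

The perturbation bound of [1] reduces to inequality (3), which requires only the triangle inequality and the monotonicity of measure. The continuity assumption under which the bound was stated does not suffice. Under that assumption, the bound holds if and only if the LID is stable, so no correct proof can cover a distribution and test point that ours omits.

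The proof of Theorem 4 also shows that in all of these cases the LID equals the dimension of the space, because continuity is demanded at every point near $\mathbf x$. The argument from (3) is less demanding, as it uses only one limit at $\mathbf x$ and one along the perturbed points. It therefore applies unchanged to data of lower intrinsic dimensionality, and to any norm, whenever those two limits hold.
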